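# Preferences Single-Peaked on a Tree: When to Stop Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tree underlying a domain of single-peaked preferences can be recovered from uniformly random votes, but the number of votes needed varies greatly from tree to tree. A pollster who does not know the tree must therefore decide from the votes themselves when to stop. We ask whether she can do as well as a pollster who has guessed the tree and only has to confirm it. For $m$ candidates and any error probability $\delta\le 1/m$, including $\delta=0$, she can: one efficient stopping rule is optimal on every tree, up to an absolute constant. We also give a formula for the order of this optimum. For $1/m<\delta\le1/3$, the best possible overhead is $\Theta(\log m/\log(1/\delta))$, and the same rule attains it.

## 1 Introduction

Collective decisions become easier when voters agree on how the alternatives are related. One such form of agreement is single-peakedness on a tree [Demange, 1982]. It can be recognised efficiently [Trick, 1989], and knowing the tree can help with committee selection [Peters and Elkind, 2016; Peters *et al.*, 2022] and with elicitation [Dey and Misra, 2016].

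Sliwinski and Elkind [2019] study how to find the tree from uniformly random single-peaked votes. They show that $O(m\log(m/\delta))$ votes suffice for error probability $\delta$, whereas certainty takes exponentially many votes on paths and logarithmically many on stars. In their experiments, many trees are guessed correctly long before the general bound applies. Kraiczy and Elkind [2022] obtain bounds independent of $m$ when the tree is promised to be a path.

Without such a promise, it is unclear how a pollster could benefit from an easy tree. Her guess may be right after twenty votes, but she can only stop once she has evidence that it is right. How long does this take on a given tree? And can a single stopping rule be best for all trees at once?

**Our contribution.** We answer both questions (Theorem 5). We define a quantity $\Psi(T,\delta)$ from the subtree sizes of $T$, and give a rule that draws $O(\Psi(T,\delta))$ votes in expectation. For $\delta\le1/m$, every procedure with the same error guarantee needs $\Omega(\Psi(T,\delta))$ votes on $T$, even if it was designed with $T$ in mind. For larger $\delta$ we determine the order of the unavoidable overhead.

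We always have $\Psi(T,\delta)\le m\ln(m/\delta)$, and the improvement can be exponential. The case $\delta=0$ gives the cost of certainty for every tree. For complete binary trees this cost is quasi-polynomial, and in general it is not governed by the diameter, as the experiments of Sliwinski and Elkind had suggested it might be.

Our benchmark is instance optimality in the sense of Fagin *et al.* [2003]. We use two standard tools of sequential analysis, change of measure [Wald, 1945] and Ville's inequality [Ville, 1939]. The vote distribution also arises in work on rumour sources and growing trees [Shah and Zaman, 2011; Crane and Xu, 2021]. Abrahao *et al.* [2013] recover trees from $O(\log m)$ cascades with exponential delays. Their delays have a common rate and come with timestamps, whereas our rates depend on the unknown tree and only the order is observed.

## 2 Preliminaries

Let $C$ be a set of $m\ge3$ candidates. A *vote* $v$ is a ranking $>_v$ of $C$, with $i$-th candidate $v[i]$ and *top* $v[1]$. It is *single-peaked* on a tree $T$ on $C$ if, when $T$ is rooted at $v[1]$, every other candidate is ranked below its parent. Equivalently, no interior vertex of a path in $T$ is ranked below both endpoints.

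Let $N(T)$ be the number of such votes and $\mathcal U(T)$ the uniform distribution on them. Let $\pi$ be the distribution of the top. For an edge $xy$, the *side* of the arc $(x,y)$ is the vertex set $C_{xy}$ of the component of $T-xy$ containing $y$. Put $s_{xy}=|C_{xy}|$.

A *procedure* draws independent votes from $\mathcal U(T)$ until it stops and returns a tree. It may be randomised. It is *$\delta$-correct* if, for every tree $T$ on $C$, it stops almost surely and returns $T$ with probability at least $1-\delta$. Its *cost* on $T$ is the expected number of votes drawn. Let $\mathrm{OPT}(T,\delta)$ be the infimum of the costs on $T$ of all $\delta$-correct procedures. Throughout, $0\le\delta\le1/3$ and

$$\lambda=\ln\frac m\delta,\qquad \kappa=1+\frac{\ln m}{\ln(1/\delta)},$$

with $\lambda=\infty$ and $\kappa=1$ if $\delta=0$. All implicit constants are absolute.

**Sampling with clocks** We use two results of Sliwinski and Elkind [2019, Lemmas 4 and 3].

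- **(F1)** For every edge $xy$, we have $\pi(y)/\pi(x)=s_{xy}/s_{yx}$.
- **(F2)** Given $v[1],\dots,v[i]$, root $T$ at $v[1]$. An unranked candidate whose parent is ranked comes next with probability $s/(m-i)$, where $s$ is the size of its subtree.

We embed this process in continuous time in the usual way. Draw $r$ from $\pi$, and independently give each arc $(x,y)$ an exponential *clock* $X_{xy}$ of rate $s_{xy}$. Let $t(x)$ be the sum of the clocks on the directed path from $r$ to $x$. Let $v$ rank the candidates by increasing $t$. Define the *harmonic position* of $x=v[j]$ as $h_v(x)=\sum_{i<j}1/(m-i)$.

**Lemma 1.** *The vote $v$ has distribution $\mathcal U(T)$, and $\mathbb E[t(x)\mid v]=h_v(x)$.*

*Proof.* When $i$ candidates have been reached, the running clocks have total rate $m-i$. By memorylessness, the next candidate is chosen as in (F2). The waiting time is exponential with rate $m-i$, independently of that choice and of the past. Hence the waiting times are independent of $v$. □

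**Lemma 2.** *If $s_{xy}\le m/3$, then $\pi(C_{xy})\le3\pi(x)s_{xy}/m$. Consequently, $\pi(C_{xy})\le 3s_{xy}/m$ for every arc.*

*Proof.* We show by induction on $s=s_{xy}\le m/3$ that $\pi(C_{xy})\le\pi(x)s/(m-2s)$. Applying the hypothesis to the arcs $(y,z)$ with $z\ne x$, and then (F1), gives

$$\pi(C_{xy})\le\pi(y)\Big(1+\frac{s-1}{m-2s}\Big)\le\pi(y)\frac{m-s}{m-2s}=\pi(x)\frac{s}{m-2s}.\qquad\square$$

**Dominators** Let $V=(v_1,\dots,v_n)$, $n\ge1$, be single-peaked on $T$. A candidate $f$ *dominates* $c$ if all votes in $V$ rank $f$ above $c$. Let $D(c)$ be the set of dominators of $c$. Let $H$ be the smallest subtree of $T$ containing all tops. The *parent* of $c\notin H$ is its neighbour in the direction of $H$. The next lemma restates the part of the attachment digraph of Peters and Elkind [2016] that we need.

**Lemma 3.** *Candidates in $H$ are undominated, and every other candidate is dominated by its parent. The vertices and edges of $H$ can be computed from $V$ alone.*

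*Proof.* The parent of $c\notin H$ lies on the path from every top to $c$, so it dominates $c$. If $c\in H$ and $f\ne c$, some top lies outside the component of $T-c$ containing $f$, and that vote ranks $c$ above $f$.

Now apply this to the profile $(v_1,v_i)$. Its undominated candidates form the path from $v_1[1]$ to $v_i[1]$, and $v_1$ lists them in order. The union of these paths is $H$. □

## 3 The Cost of a Tree

A *wedge* of $T$ is an ordered triple $\omega=(c,p,g)$ such that $cp$ and $pg$ are distinct edges. There are fewer than $m^2$ wedges. Deleting the two edges leaves parts $A\ni c$, $K\ni p$ and $B\ni g$, whose sizes we always denote by $a$, $k$ and $b$.

Each wedge gives a rival tree $T_\omega$, obtained by replacing the edge $cp$ with $cg$. A vote *refutes* $\omega$ if it ranks $c$ above $g$. In terms of clocks, this happens exactly when $r\in A$, or when $r\in K$ and $X_{pc}<X_{pg}$. Define

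$$q_\omega=\Pr(c>_v g)=\pi(A)+\pi(K)\frac a{a+b},\qquad R_\omega=\frac{a+k}{a}.$$

A wedge is *light* if $a\le\min\{k,b\}$. In that case $a\le m/3$ and $R_\omega\ge2$. Every *leaf wedge*, meaning one in which $c$ is a leaf, is light.

**Lemma 4.** *A vote that is single-peaked on $T$ and does not refute $\omega$ is single-peaked on $T_\omega$. If $\omega$ is light, then $N(T_\omega)/N(T)\le e^{8/R_\omega}$.*

*Proof.* Such a vote has its top outside $A$. Rooted there, the two trees differ only in the parent of $c$. The new parent $g$ is ranked above $c$, which proves the first claim.

By (F2), the number of votes with top $r$ is $(m-1)!/\prod s_{xy}$, where the product is over arcs pointing away from $r$. The edge $cg$ splits $C$ in the same way as $cp$ did, so only the split at $pg$ changes. Separating the cases $r\in B$, $r\in K$ and $r\in A$, and using Lemma 2, we get

$$\frac{N(T_\omega)}{N(T)}=\pi(B)\frac{a+k}k+\pi(K)\frac b{a+b}+\pi(A)\frac bk\le1+\frac{4a}k .$$

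For a light wedge, $a/k\le2/R_\omega$. □

This suggests two ways to dismiss a rival. We can wait about $1/q_\omega$ votes for a refutation, or collect statistical evidence for about $\lambda R_\omega$ votes. Waiting for many refutations should add a coupon-collector factor. We therefore define

$$\Psi(T,\delta)=\max_{W}\ \min_{\omega\in W}\ \min\Big\{\lambda R_\omega,\ \frac{\ln(1+|W|)}{q_\omega}\Big\},$$

where $W$ ranges over nonempty sets of light wedges. To evaluate it in polynomial time, try each threshold on $R_\omega$ and sort the wedges meeting it by $q_\omega$. Note that $\ln2\le\Psi<\infty$ and $\Psi\le m\lambda$.

**Theorem 5.** *Let $m\ge3$ and $0\le\delta\le1/3$.*

*(a) Algorithm 1 below is $\delta$-correct and has cost $O(\Psi(T,\delta))$ on every tree $T$.*

*(b) For every tree $T$, we have $\mathrm{OPT}(T,\delta)=\Omega(\Psi(T,\delta)/\kappa)$.*

*(c) Every $\delta$-correct procedure has cost $\Omega(\kappa\cdot\mathrm{OPT}(T,\delta))$ on some tree $T$.*

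*In particular, if $\delta\le1/m$, then $\mathrm{OPT}(T,\delta)=\Theta(\Psi(T,\delta))$ for every $T$.*

We prove (a) in Section 4, and (b) and (c) in Section 5.

## 4 Stopping Algorithm

For the current profile $V$, let

$$G(x,y)=\sum_{v\in V}\big(h_v(y)-h_v(x)\big)^+,\qquad\text{where }z^+=\max\{z,0\}.$$

**Intuition.** Suppose that $f$ is the parent of $c$. The clock of $c$ starts as soon as $f$ appears. If another candidate $p$ dominates $c$, then this clock has never rung during the wait for $p$. That is implausible when these waits make up a substantial share of the total wait for $c$. We measure the share by $G(f,p)/G(f,c)$, which does not involve the unknown rate of the clock. Sliwinski and Elkind choose the lowest-placed potential parent, and this ratio tells us when such a choice can be trusted.

**Algorithm 1** Sample until the tree is identified

1. Draw a vote and add it to $V$. Let $n=|V|$.
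2. For each $c$ and $f\in D(c)$, call $f$ *rejected for $c$* if some $p\in D(c)$ satisfies $n\,G(f,p)>8\lambda\,G(f,c)$.
3. If some candidate has two or more unrejected dominators, go to line 1.
4. Return $H$, with each $c\notin H$ attached to its unrejected dominator, or to its first dominator if all are rejected.

Rejections are recomputed in each round, and none occur if $\delta=0$. The algorithm is deterministic and uses $O(m^3)$ arithmetic operations per vote.

**Analysis of the algorithm.** We first bound the error.

**Lemma 6.** *With probability at least $1-\delta$, no candidate's parent is ever rejected for it.*

*Proof.* Assume $\delta>0$. Fix an arc $(f,c)$ of $T$ and write $s=s_{fc}$. For a single vote and each $p\notin\{f,c\}$, define

$$Z_0=2\cdot\mathbf 1[f>_vc]\,e^{-s(h_v(c)-h_v(f))},\qquad Z_p=\mathbf 1[f>_vc,\ p>_vc]\,e^{s(h_v(p)-h_v(f))^+}.$$

We claim that each has mean at most 1. By Lemma 1 and Jensen's inequality, it suffices to check this with $t$ in place of $h_v$.

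Both variables vanish if $r\in C_{fc}$. Otherwise $t(c)=t(f)+X_{fc}$, and $\mathbb E e^{-sX_{fc}}=1/2$ gives the claim for $Z_0$. If $p\in C_{fc}$, then $c$ lies between $f$ and $p$, so $Z_p=0$. If not, condition on $r$ and all clocks except $X_{fc}$. Then $p>_vc$ has probability $e^{-s(t(p)-t(f))^+}$, which gives the claim for $Z_p$.

For each of these variables, its product over successive votes is thus a nonnegative supermartingale starting at 1. By Ville's inequality, it ever reaches $e^{2\lambda}$ with probability at most $e^{-2\lambda}$. Over all arcs there are at most $2m^2$ products, and $2m^2e^{-2\lambda}=2\delta^2\le\delta$.

Suppose that no product reaches $e^{2\lambda}$. Whenever $f$ is the parent of $c$ and $p\in D(c)$, we then have

$$sG(f,p)\le2\lambda,\qquad sG(f,c)\ge n\ln2-2\lambda.$$

If $n\ge8\lambda$, then $sG(f,c)\ge n/4$, so $nG(f,p)\le8\lambda G(f,c)$. If $n<8\lambda$, the same inequality follows from $G(f,p)\le G(f,c)$. □

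Call a wedge $(c,p,g)$ *open* if some $f\in B$ is an unrejected dominator of $c$. By single-peakedness, $g$ and $p$ then also dominate $c$, so an open wedge is unrefuted. For the analysis, we let votes continue to arrive after the algorithm stops.

**Lemma 7.** *If $n>648\lambda R_\omega$, then $\omega$ is open after $n$ votes with probability at most $m\,e^{-n/(40R_\omega)}$.*

*Proof.* Write $R=R_\omega$ and fix $f\in B$. For a single vote let

$$Z=\mathbf 1[f>_vc]\,e^{-a(t(p)-t(f))^+}.$$

We bound $\mathbb E[1-Z\mid r]$ from below in three cases.

- If $r\in A$, it equals 1.
- If $r\in K$, it is at least $\Pr(X_{pc}<X_{pg})\ge a/m$.
- If $r\in B$, averaging over $X_{pc}$ turns $Z$ into $e^{-a|t(p)-t(f)|}$. Here $t(p)=t(g)+X_{gp}$. The clock $X_{gp}$ is independent of $(t(g),t(f))$ and has density at most $a+k$. Hence $|t(p)-t(f)|\ge1/(4(a+k))$ with probability at least $1/2$. This gives the lower bound $\frac12(1-e^{-1/(4R)})\ge1/(10R)$.

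If $a+k\ge m/6$, then $a/m\ge1/(6R)$, so all three bounds are at least $1/(10R)$. Otherwise $\pi(B)\ge1/2$, by Lemma 2 applied to the side $A\cup K$. Either way, $\mathbb EZ\le1-1/(20R)$.

The vote determines the sign of $t(p)-t(f)$, so $\mathbb E[(t(p)-t(f))^+\mid v]=(h_v(p)-h_v(f))^+$. By Jensen's inequality, the bound on $\mathbb EZ$ also holds with $h_v$ in place of $t$. Markov's inequality for the product over $n$ votes gives

$$\Pr\Big(f\in D(c),\ aG(f,p)\le\frac n{40R}\Big)\le e^{-n/(40R)}.$$

In the same way, $\mathbb Ee^{aX_{pc}/2}=2$ gives

$$\Pr\big(p\in D(c),\ aG(p,c)\ge2n\big)\le(2/e)^n\le e^{-n/(40R)}.$$

Suppose that none of these $b+1\le m$ events occurs. For every $f\in B\cap D(c)$ we have $p\in D(c)$, $G(f,p)>0$ and

$$G(f,c)\le G(f,p)+G(p,c)\le81R\,G(f,p).$$

Since $n>8\lambda\cdot81R$, the candidate $f$ is rejected. □

*Proof of Theorem 5(a).* Suppose that the algorithm continues after $n$ votes. Then some $c$ has an unrejected dominator $f$ other than its parent $p$. As $c$ cannot lie between two of its dominators, the path from $c$ to $f$ begins with a wedge $(c,p,g)$, and this wedge is open.

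It therefore suffices to bound the probability that some wedge is open at $n=\lceil\theta\Psi\rceil$, for $\theta\ge650$.

List the light wedges with $\lambda R_\omega>\Psi$ by increasing $q_\omega$. Taking $W$ to be the first $j$ of them in the definition of $\Psi$ shows that the $j$-th has $q_\omega\ge\ln(1+j)/\Psi$. Hence all listed wedges are refuted, except with probability at most $\sum_{j\ge1}(1+j)^{-\theta}$.

If $\Psi<2\lambda$, the list contains all leaf wedges, and refuting these refutes every wedge. Indeed, given $(c,p,g)$ with $c$ not a leaf, extend the path $g,p,c$ to a leaf. A vote with $g>_vc$ decreases along this path from $p$ onwards, so it does not refute the leaf wedge at the end.

If $\Psi\ge2\lambda$, each unlisted wedge is of one of two kinds.

- It has $\lambda R_\omega\le\Psi$. By Lemma 7 and $\lambda\ge\ln m$, it is open with probability at most $m^{1-\theta/40}$.
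- It is not light and has $R_\omega>2$, so $b<a<k$. Lemma 2 gives $\pi(B)\le\pi(p)$, so $\pi(B)\le1/2$ and $q_\omega\ge1/4$. It is unrefuted with probability at most $e^{-n/4}\le m^{-\theta/2}$.

In all cases, the algorithm continues after $n$ votes with probability at most

$$\sum_{j\ge1}(1+j)^{-\theta}+m^{3-\theta/40}=O(2^{-\theta/40}).$$

So it stops almost surely and has cost $O(\Psi)$. Lemmas 3 and 6 show that it is $\delta$-correct. □

## 5 Lower Bounds

### 5.1 A Lower Bound for Every Tree

One vote can refute many wedges, so the coupon-collector factor in $\Psi$ needs justification. We show that dependence among light wedges saves at most a constant factor.

**Lemma 8.** *There is an absolute constant $\beta\ge1$ with the following property. If $W$ is a nonempty set of light wedges, each with $q_\omega\le q$, then $n$ votes refute all of $W$ with probability at most $\beta nq/\ln(1+|W|)$.*

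*Proof.* Call $(p,c)$ the first arc and $(p,g)$ the second arc of $(c,p,g)$. There is a set $W_0\subseteq W$ with $|W_0|\ge\sqrt{|W|}/4$ of one of two types:

- **Type I.** All first arcs coincide.
- **Type II.** The first arcs are distinct, and none is the second arc of a member of $W_0$.

Indeed, if no arc is the first arc of at least $\sqrt{|W|}$ wedges, choose at least $\sqrt{|W|}$ wedges with distinct first arcs. Colour the arcs red or blue at random, and keep the wedges with a red first arc and a blue second arc. A quarter are kept in expectation.

Let $U\subseteq W_0$ have size $J\ge1$, and let $Y$ count its members that one random vote does not refute. We will prove that

$$\mathbb E\ln\frac{1+J}{1+Y}=O(q).\tag{1}$$

Apply (1) to the surviving wedges before each vote. Over $n$ votes, the logarithm of one plus their number falls by $O(nq)$ in expectation. Refuting all of $W_0$ requires a fall of $\ln(1+|W_0|)=\Omega(\ln(1+|W|))$, so Markov's inequality yields the lemma.

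To prove (1), let $U'$ consist of the wedges of $U$ whose part $A$ does not contain the top $r$. Put $J'=|U'|$, and let $E$ be the event $J'<J/2$.

*Step 1: $\Pr(E)=O(q/J)$.* In Type I, $E$ is the event that $r$ lies in the common part $A$. The parts $B$ are disjoint, so some wedge has $a\le b\le m/J$. By Lemma 2,

$$q\ge\pi(p)\frac{aJ}{2m}\ge\frac{J\pi(A)}6.$$

In Type II, the parts $A$ are distinct sides of size at most $m/3$, so any two are nested or disjoint. On $E$, the top lies in a chain $A_1\subsetneq\dots\subsetneq A_j$ of them with $j>J/2$. Index the corresponding wedges in the same way.

The set $A_{i+1}$ is connected, so it contains $p_i$. Its complement is connected and avoids $p_i$, so $A_{i+1}$ contains $A_i\cup K_i$ or $A_i\cup B_i$. Lightness gives $a_{i+1}\ge2a_i$, and hence $a_1\le2^{1-j}m/3$. If $j\ge2$, Lemma 2 yields

$$\pi(A_1)\le2^{1-j}\pi(p_1)\le2^{1-j}\pi(A_2)\le2^{1-j}q.$$

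The bound $\pi(A_1)\le2^{1-j}q$ is immediate for $j=1$. There are at most $J$ choices of $A_1$, so $\Pr(E)\le J2^{1-J/2}q=O(q/J)$.

The logarithm in (1) is at most $J$, so $E$ contributes $O(q)$ to (1).

*Step 2: wedges refuted by the top.* Outside $E$ we have $\ln\frac{1+J}{1+J'}\le2(J-J')/J$. The right-hand side has expectation at most $2q$.

*Step 3: wedges refuted by the clocks.* Condition on a top $r$ for which $E$ fails. Condition also on the clock of the common first arc in Type I, or on the clocks of all second arcs in Type II. The wedges of $U'$ now survive independently, with probabilities $z_\omega$ whose average we denote by $\bar z$. By the AM–GM inequality,

$$\mathbb E\frac1{1+Y}=\int_0^1\prod_{\omega\in U'}(1-z_\omega+z_\omega x)\,dx\le\int_0^1(1-\bar z+\bar zx)^{J'}dx\le\frac1{(1+J')\bar z}.$$

Two applications of Jensen's inequality give, under the same conditioning,

$$\mathbb E\ln\frac{1+J'}{1+Y}\le-\ln\bar z\le\frac2J\sum_{\omega\in U'}(-\ln z_\omega).$$

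If $r\in B$, then $z_\omega=1$. Suppose that $r\in K$. In Type II, $z_\omega=e^{-aX_{pg}}$, so $-\ln z_\omega$ has mean $a/b$. In Type I, $z_\omega=1-e^{-bX_{pc}}$, and expanding the logarithm gives the mean

$$\sum_{i\ge1}\frac a{i(a+ib)}\le\frac{2a}b.$$

Since $a\le b$, both means are at most $4a/(a+b)$. Moreover, $\pi(K)a/(a+b)\le q$. Averaging over $r$, this step contributes at most $8q$, which completes the proof of (1). □

*Proof of Theorem 5(b).* First consider an $\eta$-correct procedure with $\eta=e^{-3\lambda}$, and let $\tau$ be the number of votes it draws. Let $W$ attain the maximum defining $\Psi=\Psi(T,\delta)$, and put $n=\lfloor\Psi/(8\beta)\rfloor$. By Lemma 8, the first $n$ votes refute all of $W$ with probability at most $1/8$.

Fix $\omega\in W$, so that $\lambda R_\omega\ge\Psi$. Consider a sequence of at most $n$ votes that is possible under $T$ and does not refute $\omega$. By Lemma 4 it is also possible under $T_\omega$. Its probability under $T$ is at most $e^{8n/R_\omega}$ times its probability under $T_\omega$.

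Returning $T$ is an error under $T_\omega$. Hence, under $T$, the probability of returning $T$ within $n$ votes with $\omega$ unrefuted is at most $\eta e^{8n/R_\omega}$. This is zero if $\delta=0$, and at most $\eta e^\lambda=\delta^2/m^2$ otherwise. Summing over $W$ gives

$$\Pr(\tau\le n)\le\eta+\tfrac18+\delta^2\le\tfrac12 .$$

The cost on $T$ is therefore at least $(n+1)/2\ge\Psi/(16\beta)$. This settles the case $\delta=0$.

For $\delta>0$, run any $\delta$-correct procedure $M=\lceil60\kappa\rceil$ times independently and return a most frequent answer. We have $4\delta(1-\delta)\le\delta^{1/10}$ for $\delta\le1/3$, so the Chernoff bound shows that the error probability is at most

$$(4\delta(1-\delta))^{M/2}\le\delta^{M/20}\le e^{-3\lambda}.$$

The cost is multiplied by $M$, so the original cost is at least $\Psi/(16\beta M)$. □

### 5.2 The Overhead Is Unavoidable

Fix two candidates $x$ and $y$, called *hubs*. A *double star* is a tree that contains the edge $xy$ and in which every edge meets a hub. If the side of $xy$ containing $x$ has size at least $m/3$, then $\pi(x)\ge1/5$. Indeed, (F1) gives $\pi(y)\le2\pi(x)$, and each remaining candidate has probability at most $2\pi(x)/(m-1)$. The same holds with the hubs exchanged.

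*Proof of Theorem 5(c).* The claim is trivial when $\kappa$ is bounded, so assume that $m$ is large and $\delta\ge1/m$. Let $\mathcal F$ be the family of double stars in which the sides containing $x$ and $y$ have sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$.

*Confirming a tree.* Fix $T\in\mathcal F$. Run Algorithm 1 with error parameter 0, but also stop and return $T$ once all of the following hold:

1. At least $5m\ln(1/\delta)$ votes have been drawn.
2. All of them are single-peaked on $T$.
3. No candidate other than a hub dominates anyone.

Suppose that these conditions hold when the true tree is $T'\ne T$. By Lemma 3, the two trees share the subtree $H$, and every candidate outside $H$ has a hub as its parent in $T'$. So an error is possible only if $T'$ is a double star.

In that case some hub has at least as many leaves in $T'$ as in $T$, including a leaf $\ell$ that it lacks in $T$. Under $T'$, a vote has top $\ell$ with probability at least $1/(5m)$, and such a vote violates condition 2. Condition 1 therefore bounds the error probability by $\delta$.

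Under $T$, condition 2 always holds. Consider a leaf $\ell$ and a candidate $z\ne\ell$. With probability at least $1/5$, the top is the hub nearest to $z$. Given this, the clocks rank $z$ above $\ell$ with probability at least $1/2$. A union bound over pairs shows that condition 3 holds after $O(\log m)$ votes in expectation, and it then continues to hold. Thus $\mathrm{OPT}(T,\delta)=O(m\ln(1/\delta))$.

*Finding a tree.* Now draw $T$ uniformly from $\mathcal F$. Consider the leaf wedges of the form $(\ell,x,y)$ and those of the form $(\ell',y,x)$. Each of the two sets has $\Theta(m)$ members, all with $q_\omega\le6/m$. Let $n=\lfloor\varepsilon m\ln m\rfloor$ for a small absolute $\varepsilon>0$. By Lemma 8, with probability at least $0.9$ both sets contain an unrefuted wedge after $n$ votes.

When this happens, both hubs dominate the corresponding leaves $\ell$ and $\ell'$. Exchanging these leaves gives a second tree in $\mathcal F$ on which the votes are single-peaked. All trees in $\mathcal F$ have the same $N(T)$, so the posterior is uniform on the consistent ones.

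Any procedure therefore returns $T$ within $n$ votes with probability at most $0.1+0.9/2=0.55$. A $\delta$-correct procedure must draw more than $n$ votes with probability at least $2/3-0.55>0.1$. Its cost is then $\Omega(m\ln m)$ on some $T\in\mathcal F$, and the ratio to $\mathrm{OPT}(T,\delta)$ is $\Omega(\ln m/\ln(1/\delta))=\Omega(\kappa)$. □

## 6 Examples

Let the *weight* of an edge be the size of its smaller side. Let the *imbalance* $\rho(T)$ be the largest ratio between the weights of two edges sharing a vertex.

**Corollary 9.** *For $0<\delta\le1/m$, the value $\mathrm{OPT}(T,\delta)$ is $\Omega(\rho(T))$ and $O(\lambda\rho(T))$. Hence, for $\delta=1/m$, a family of trees has polylogarithmic cost if and only if it has polylogarithmic imbalance.*

*Proof.* Let $\rho_\omega$ be the weight of $pg$ divided by that of $cp$. It is below 2 unless $\omega$ is light, in which case $\rho_\omega=\min\{a+k,b\}/a$.

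For a light wedge, $R_\omega\ge\rho_\omega$, and Lemma 2 gives $q_\omega\le4a/b\le4/\rho_\omega$. Singleton sets $W$ now show that $\Psi=\Omega(\rho(T))$.

Conversely, if $b\ge m/3$, then $R_\omega\le2\rho_\omega$. Otherwise $\pi(B)\le1/2$, and $q_\omega\ge a/(4b)=1/(4\rho_\omega)$. Since $\ln(1+|W|)\le2\lambda$, we get $\Psi=O(\lambda\rho(T))$. □

Table 1 evaluates the optimum for the four kinds of trees in the experiments of Sliwinski and Elkind. As caterpillars we take paths with one leaf attached to each vertex.

| Tree | $\delta=1/m$ | $\delta=0$ |
|---|---|---|
| Star | $\log m$ | $\log m$ |
| Complete binary tree, $m=2^d-1$ | $\log m$ | $d\,2^{d(d-1)/2}$ |
| Caterpillar | $m\log m$ | $m\,2^{m/2}$ |
| Path | $\log m$ | $2^m$ |

Table 1: $\mathrm{OPT}(T,\delta)$ up to constant factors.

**Stars and paths** A star has $\Theta(m^2)$ light wedges, each with $q_\omega=1/2$. A path has two, each with $R_\omega=2$ and $q_\omega=2^{2-m}$.

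**Caterpillars** The $\Theta(m)$ leaf wedges centred in the middle third of the spine have $R_\omega=\Theta(m)$ and $q_\omega=O(1/m)$. Together with $\Psi\le m\lambda$, this gives the first entry. By (F1), $\pi$ is proportional to a binomial distribution along the spine. The two leaf wedges at its ends have $q_\omega=\Theta(2^{-m/2}/m)$, and all other wedges have $q_\omega\ge\pi(A)=\Omega(2^{-m/2})$. This gives the second entry.

**Binary trees** Let $d\ge3$. In a light wedge, $g$ is either the sibling of $c$, so that $q_\omega=1/2$, or its grandparent, so that $2\le R_\omega\le3$. Hence $\Psi(T,\delta)=\Theta(\min\{\lambda,\Psi(T,0)\})$.

By (F1) and Lemma 2, the root has probability at least $1/7$. Every leaf $\ell$ has

$$\pi(\ell)=\pi(\text{root})\prod_{j=1}^{d-1}\frac{2^j-1}{2^d-2^j}=\pi(\text{root})\,2^{-d(d-1)/2}.$$

All wedges have $q_\omega\ge\pi(\ell)$, and the $2^{d-1}$ wedges from a leaf to its grandparent have $q_\omega=O(\pi(\ell))$. Certainty therefore costs $\Theta(d\,2^{d(d-1)/2})$. For $m=7,15,31,63$, this expression equals $24$, $256$, $5120$ and $196608$. The medians reported by Sliwinski and Elkind are 18, 276, 7K and 251K.

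**Diameter** Take a path on $\lfloor\sqrt m\rfloor$ vertices, and attach the remaining candidates as leaves, split evenly between its ends. Each edge of the path has sides of size $m/2\pm O(\sqrt m)$. By (F1), path vertices have probability $\Theta(m^{-1/2})$ and leaves have probability $\Theta(m^{-3/2})$. Certainty thus costs only $O(m^{3/2}\log m)$ on this tree of diameter $\Theta(\sqrt m)$, while it is superpolynomial on binary trees, whose diameter is logarithmic.

## 7 Conclusions

For error probabilities up to $1/m$, finding a tree costs only a constant factor more than confirming it. This cost is determined by the rival trees obtained by sliding a single edge. For larger error probabilities the two tasks separate, and the largest gap has order $\kappa$.

We have not optimised the constants. For $\delta>1/m$, our bounds determine $\mathrm{OPT}(T,\delta)$ on an individual tree only up to the factor $\kappa$, and a formula for that range remains open. It would also be useful to know how far the rejection test can be adapted to non-uniform votes.
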